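# Distributional Gradient Temporal-Difference Learning Is No More Stable Than Fitted Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributional GTD2 and TDC, with linear features and off-policy samples, as the atoms are refined. For value functions, gradient TD converges on almost every problem, including those on which fitted iteration and TD diverge. We prove that this advantage is lost for value distributions. In every finite MDP, the mean dynamics of distributional GTD2 and TDC converge in Cramér distance at a rate independent of the atom spacing if and only if distributional fitted iteration does, and if and only if distributional TD with orthonormal features does. The reason is that the limiting spectrum of the projected categorical Bellman operator is always a disc centred at the origin. When scalar fitted iteration diverges exponentially and the discount and rewards are rational, the gradient methods slow down at least polynomially in the number of atoms. In a two-state example they leave the correct value and report a wrong one for polynomially long. Adding any small continuous noise to the rewards restores the advantage of gradient TD.

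## 1 Introduction

Policy evaluation asks for the return of a policy, often from transitions collected by another one. With linear features, the standard methods all try to solve a projected Bellman equation
$$(I-\gamma B)v=b,$$
where $B$ regresses the next feature vector on the current one. They succeed under different conditions. Fitted iteration needs the eigenvalues of $\gamma B$ to lie inside the unit disc. Temporal-difference (TD) learning with orthonormal features needs their real parts to be less than one. Both can fail off-policy (Tsitsiklis and Van Roy, 1996). The gradient methods GTD2 and TDC (Sutton et al., 2009) need only that no eigenvalue *equals* one. This strict hierarchy is the reason for using gradient TD. It has been studied in detail by Ghosh and Bellemare (2020), Perdomo et al. (2022) and Wu et al. (2025).

Distributional reinforcement learning estimates the law of the return, usually on a grid of $m$ atoms (Bellemare et al., 2017; Rowland et al., 2018). Since $m$ must grow for the approximation to become accurate, one wants guarantees that do not deteriorate with it. On-policy, these exist. Bellemare et al. (2019) proved convergence with linear features, and Peng et al. (2025) and Jin et al. (2025) obtained rates that do not depend on $m$. Linear distributional TD also produces the same means as scalar TD (Lyle et al., 2019; Peng et al., 2025).

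Qu, Mannor and Xu (2018) combined the two lines of work. They introduced a distributional mean squared projected Bellman error (D-MSPBE), derived distributional GTD2 and TDC from it, and tested GTD2 off-policy. Their analysis of the linear case fixes the grid and assumes that the TD matrix is nonsingular. In the scalar theory that assumption is harmless. We ask whether it remains so when the grid is refined: *on which off-policy problems does the gradient correction give a convergence rate that is independent of the atoms?*

**Contributions:** The answer is that it does so only where fitted iteration already does. We prove the following.

- For every finite MDP, discount, feature map and sampling distribution, the limiting spectrum of the projected categorical Bellman operator is a closed disc centred at zero (Theorem 1).
- Consequently, fitted iteration, TD with orthonormal features and gradient TD are stable uniformly in the grid on exactly the same problems. No bounded preconditioner enlarges this class (Theorem 2).
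- If scalar fitted iteration is unstable, the rate of distributional gradient TD tends to zero along every sequence of refining grids. The decay is polynomial for strictly unstable problems with rational discount and rewards (Theorem 3). It can corrupt the estimated value itself (Proposition 2).
- Smoothing the rewards with any small continuous noise restores the strict hierarchy (Theorem 4).

Remarks: Circular spectra are familiar for weighted composition operators, and we borrow from that theory the idea of spreading an approximate eigenvector along an orbit (Mather, 1968; Chicone and Latushkin, 1999). The closest result we know is that of Zhou (2001), who proved that a subdivision operator with scalar coefficients, dilation two and integer shifts has a disc as its spectrum. Here the coefficients are matrices, and the dilation and shifts are arbitrary reals. Moreover, Theorem 1 concerns the finite matrices used by the algorithms, whose grids are in general not preserved by the Bellman operator.

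## 2 Problem setting and preliminaries

We fix a finite MDP, a target policy and a discount $\gamma\in(0,1)$. In a transition $(s,r,s')$, the state $s$ has an arbitrary distribution and $(r,s')$ follows the target policy from $s$. The feature map takes values in $\mathbb R^p$, and we write $\phi=\phi(s)$ and $\phi'=\phi(s')$.

**Assumption 1.** The reward takes values in a finite set $\mathcal R\subset(-(1-\gamma),1-\gamma)$, and $\mathbb E[\phi\phi^T]=I$.

The bound on the rewards is a choice of units. Linearly independent features can always be orthonormalized, and we return to other bases after Theorem 2. We fix $\mu>0$ such that $|r|\le 1-\gamma-4\mu$ on $\mathcal R$, and set
$$B_r=\mathbb E\big[\phi\phi'^T\,\mathbf 1\{\text{reward}=r\}\big],\qquad B=\sum_{r\in\mathcal R}B_r .$$
We write $\operatorname{spec}$ for the spectrum and $\operatorname{spr}$ for the spectral radius. Unmarked norms of functions are $L^2$ norms. Spaces are complexified in spectral arguments.

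### 2.1 Categorical distributions and Cramér distance

For a spacing $h\in(0,\mu]$, the atoms are the multiples of $h$ in $[-1,1]$, so that $m=2\lfloor 1/h\rfloor+1$. Let $P_h$ average a function over each cell $[jh,(j+1)h)$, $j\in\mathbb Z$. The Cramér metric $\ell_2$ is the $L^2$ distance between distribution functions. Applied to a distribution function, $P_h$ is the usual categorical projection (Rowland et al., 2018).

Let $\mathcal V_h$ be the space of $\mathbb R^p$-valued functions that are constant on cells and vanish outside the range of the atoms. We use the linear model
$$F_\theta(s,z)=F_0(z)+\phi(s)^T\theta(z),\qquad\theta\in\mathcal V_h .$$
Here $F_0$ is a fixed distribution function on the atoms, which makes the total mass equal to one. As in Peng et al. (2025), negative masses are allowed. By orthonormality,
$$\mathbb E\,\ell_2^2\big(F_\theta(s,\cdot),F_{\theta'}(s,\cdot)\big)=\|\theta-\theta'\|^2 .$$
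If $F_0$ has mean $v_0$, the estimated value is $V_\theta(s)=v_0-\phi(s)^T\int\theta$.

### 2.2 Fitted iteration, TD and gradient TD

For scalar values, the errors of the three mean dynamics evolve under $(\gamma B)^t$, $e^{-t(I-\gamma B)}$ and $e^{-t(I-\gamma B)^T(I-\gamma B)}$. They tend to zero from every start exactly when, respectively,
$$\operatorname{spr}(\gamma B)<1,\qquad \max\operatorname{Re}\operatorname{spec}(\gamma B)<1,\qquad 1\notin\operatorname{spec}(\gamma B).\tag{1}$$
Each condition is strictly weaker than the one before it.

## 3 Linear distributional gradient TD

### 3.1 The D-MSPBE

The temporal distribution difference is
$$\delta_\theta=P_h\big[F_\theta\big(s',(\cdot-r)/\gamma\big)\big]-F_\theta(s,\cdot).$$
Define
$$(Tf)(z)=\sum_{r\in\mathcal R}B_r\,f\Big(\frac{z-r}{\gamma}\Big),\qquad T_h=P_hT|_{\mathcal V_h},\qquad A_h=I-T_h .$$
If $f$ is supported in $[-1,1]$, then $P_hTf$ is supported in $|z|\le1-3\mu$. Thus $T_h$ maps $\mathcal V_h$ into itself, and its rows for the two outermost cells vanish.

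With $b_h=\mathbb E[\phi\,\delta_0]$ we have $\mathbb E[\phi\,\delta_\theta]=b_h-A_h\theta$. The D-MSPBE of Qu et al. (2018), multiplied by $h$, is
$$J(\theta)=\|b_h-A_h\theta\|^2 .$$
Since $\int T_hf=\gamma B\int f$, integrating the equation $A_h\theta=b_h$ gives the scalar projected Bellman equation for $V_\theta$.

### 3.2 Distributional GTD2 and distributional TDC

For the $t$-th transition, let $\hat T_tf=\phi_t\phi_t'^TP_h[f((\cdot-r_t)/\gamma)]$. In our model the algorithms of Qu et al., without the projection onto a compact set, read
$$\begin{aligned}
w_{t+1}&=w_t+\beta_t\,\phi_t(\delta_{\theta_t}-\phi_t^Tw_t),\\
\theta_{t+1}&=\theta_t+\alpha_t(\phi_t\phi_t^Tw_t-\hat T_t^*w_t)&&\text{(GTD2)},\\
\theta_{t+1}&=\theta_t+\alpha_t(\phi_t\delta_{\theta_t}-\hat T_t^*w_t)&&\text{(TDC)}.
\end{aligned}$$
When $w$ runs on the faster time scale, both have the same limiting ODE. We compare it with fitted iteration (FI) and with TD:
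$$\begin{aligned}
\theta_{t+1}&=b_h+T_h\theta_t&&\text{(FI)},\\
\dot\theta&=b_h-A_h\theta&&\text{(TD)},\\
\dot\theta&=A_h^*(b_h-A_h\theta)&&\text{(GTD)}.
\end{aligned}$$

**Definition 1.** Such dynamics are *uniformly stable*, with *uniform rate* $c>0$, if there are $C,h_0>0$ such that for every $h\in(0,h_0]$ any two solutions satisfy $\|\theta_t-\theta_t'\|\le Ce^{-ct}\|\theta_0-\theta_0'\|$.

Let $\sigma_h(\lambda)$ be the smallest singular value of $\lambda I-T_h$. It is 1-Lipschitz in $\lambda$. The rate of (GTD) on a given grid is exactly $\sigma_h(1)^2$. When $A_h$ is invertible, this is also the best constant in the inequality $J(\theta)\ge c\|\theta-A_h^{-1}b_h\|^2$.

## 4 Convergence analysis

We define the *limiting spectrum* and two radii by
$$\Sigma=\Big\{\lambda\in\mathbb C:\liminf_{h\to0}\sigma_h(\lambda)=0\Big\},$$
$$\rho_*=\inf_{n\ge1}\Big(\limsup_{h\to0}\|T_h^n\|\Big)^{1/n},\qquad\rho=\operatorname{spr}\big(T|_{L^2[-1,1]}\big).$$
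Assumption 1 is in force throughout. All proofs are in the appendix.

**Proposition 1.** *We have $\gamma\operatorname{spr}(B)\le\rho\le\rho_*\le\sqrt{\gamma\,\|\mathbb E[\phi'\phi'^T]\|}$. If the reward is constant, then $\rho=\rho_*=\sqrt\gamma\operatorname{spr}(B)$.*

In particular $\rho_*\le\sqrt\gamma$ on-policy. Off-policy, the eigenvalues of $\gamma B$ can lie anywhere in the plane. The limiting spectrum has no such freedom.

**Theorem 1.** $\Sigma=\{\lambda\in\mathbb C:|\lambda|\le\rho_*\}$.

A disc centred at zero avoids the point $1$ only if it lies inside the unit disc. Hence the distributional analogues of the three conditions in (1) coincide.

**Theorem 2.** *The following are equivalent:*

1. *$\rho_*<1$;*
2. *(FI) is uniformly stable;*
3. *(TD) is uniformly stable;*
4. *(GTD) is uniformly stable;*
5. *$\dot\theta=K_h(b_h-A_h\theta)$ is uniformly stable for some operators $K_h$ on $\mathcal V_h$ with $\sup_h\|K_h\|<\infty$.*

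*When they hold, every positive $c<1-\rho_*$ is a uniform rate for (TD), and no uniform rate for (GTD) exceeds $(1-\rho_*)^2$.*

We add three comments.

(1). Condition 5 covers $K_h=I-\eta T_h^*$. For a fixed policy, this is the partial correction used in the distributional Greedy-GQ of Qu et al. No choice of $\eta$ helps.

(2). Running the algorithms in a basis with covariance $G\ne I$ multiplies the right sides of (TD) and (GTD) by $G$. This does not affect the uniform stability of (GTD), which remains a gradient flow of $J$ in an equivalent norm. By condition 5, it cannot make (TD) uniformly stable on any new problem. So the gradient correction can compensate for a bad basis, as in the example of Baird (1995), whose features span all functions. It cannot compensate for a bad span.

(3). Theorems 1 and 2 let $h$ range over all small spacings, so the extreme atoms move by less than one cell. The proof uses this continuity. The next theorem applies to any sequence of grids, including those with fixed endpoints.

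**Theorem 3.** *If $\rho\ge1$, then $\lim_{h\to0}\sigma_h(1)=0$. If $\rho>1$, and $\gamma$ and the rewards are rational, then there are $C,c>0$ such that $\sigma_h(1)\le Ch^c$ for all $h\in(0,\mu]$.*

By Proposition 1, the first statement applies to every problem on which scalar fitted iteration, or scalar TD with orthonormal features, fails to converge.

The slowdown passes to the stochastic algorithm. Suppose $A_h$ is invertible, and run GTD2 on independent samples with deterministic steps, $\beta_t\le1$ and $w_0=0$. Let the initial error be a unit right singular vector of $A_h$ for $\sigma=\sigma_h(1)$. The expected error and $\mathbb Ew_t$ stay along the corresponding singular vectors, with coefficients
$$x_{t+1}=x_t+\alpha_t\sigma y_t,\qquad y_{t+1}=(1-\beta_t)y_t-\beta_t\sigma x_t .$$
By induction, $|y_t|\le3\sigma/2$ and $|x_t-1|\le1/2$ as long as $\sum_{i<t}\alpha_i\le1/(3\sigma^2)$. Until then, the expected norm of the error is at least $1/2$.

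## 5 Distributional gradient TD with smoothed rewards

The collapse of the hierarchy is caused by the discreteness of the rewards, which the learner can remove. Replace each observed reward $r$ by $r+\xi$, where $\xi$ is independent of the transition, has mean zero, and has a density supported in $[-2\mu,2\mu]$. This leaves all values unchanged and moves each return by at most $\|\xi\|_\infty/(1-\gamma)$.

**Theorem 4.** *With smoothed rewards:*

- *(FI) is uniformly stable if and only if $\operatorname{spr}(\gamma B)<1$;*
- *(TD) is uniformly stable if and only if $\max\operatorname{Re}\operatorname{spec}(\gamma B)<1$;*
- *(GTD) is uniformly stable if and only if $1\notin\operatorname{spec}(\gamma^kB)$ for every $k\ge1$.*

*In each stable case, the mean of the limit is the scalar TD fixed point.*

For a given $\gamma$, the third condition holds for almost every $B$. The rate depends on the law of $\xi$, and we make no claim that it stays bounded below as the noise vanishes.

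## 6 An exactly solvable example

Uniform stability refers to the worst initial error. We now show that the slow directions can also matter from the start $\theta_0=0$, even if one only reads off the mean.

We adapt the two-state example of Tsitsiklis and Van Roy (1996). State $x$ moves to an absorbing state $y$, all rewards are zero, $\gamma=1/2$, and only $x$ is sampled. There is one feature, with $\phi(x)=1$ and $\phi(y)=\kappa$, where $\kappa>\sqrt2$ and $\kappa\ne2$. The distribution $F_0$ has mass $2/3$ at $-1/2$ and mass $1/3$ at $1$. Its mean is zero, so $\theta_0=0$ gives the exact value in both states. Scalar GTD and distributional TD both keep this value forever.

**Proposition 2.** *Let $h=2^{-N}$ with $N\ge3$, and let $\tau=\log_2\kappa-\frac12$. There are $C,c>0$, depending only on $\kappa$, such that the solution of (GTD) from $\theta_0=0$ satisfies*
$$\Big|V_{\theta_t}(x)+\frac{\kappa^2-2}{3\kappa^2(\kappa-1)}\Big|\le C\big(t^{-1/2}+t^{1/2}h^{\tau}\big)\qquad\text{for all }t>0 .$$
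*As $t\to\infty$, it converges to a point $\theta^*_h$ with $V_{\theta_h^*}(x)=0$ and $\|\theta^*_h\|\ge c\,h^{-\tau}$.*

For $\kappa=3$, the estimate moves from the true value $0$ to about $-7/54$ and remains there for $1\ll t\ll m^{2\tau}$, where $2\tau\approx2.17$. The exponent can be made arbitrarily large by increasing $\kappa$. The mean is eventually corrected, but at a point whose Cramér error diverges with $m$. For $\sqrt2<\kappa<2$, all of this happens although scalar fitted iteration is a contraction.

## 7 Conclusion and future work

With finitely many reward values, the limiting spectrum of the projected categorical Bellman operator is a disc. Uniform invertibility of the distributional TD matrix is therefore as strong as uniform convergence of fitted iteration, and the gradient correction adds no stable problems. Smoothing the rewards brings its advantage back.

Our results concern linear features and the categorical projection. We do not know whether Theorem 1 holds along every individual sequence of grids. It would also be interesting to find its analogue for the tangent features of a neural network, which depend on the atom as well as on the state.

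# Appendix

## A Proof of Theorem 1

We first show that $\Sigma$ is invariant under rotations, and then that it has no gaps. Write $|x|_{\mathbb Z}$ for the distance from $x$ to the nearest integer.

**Lemma 1.** *For real $y_1,\dots,y_k$ and $L,\epsilon>0$, the set $\{x\in[-L,L]:|xy_i|_{\mathbb Z}\le\epsilon\text{ for all }i\}$ has measure at least $L\lceil1/\epsilon\rceil^{-k}$.*

*Proof.* This is Dirichlet's argument. Split $(\mathbb R/\mathbb Z)^k$ into $\lceil1/\epsilon\rceil^k$ cubes of side at most $\epsilon$. For some cube, the set of $x\in[0,L]$ with $(xy_i)_i$ in that cube has at least the stated measure. Subtract one of its points from this set. ∎

On $L^2(\mathbb R;\mathbb C^p)$, define the unitary operators
$$U_af(z)=f(z-a),\qquad M_\omega f(z)=e^{i\omega z}f(z),\qquad W(a,\omega)=U_aM_\omega .$$

**Lemma 2.** *With $\bar B=\sum_r\|B_r\|$, we have*
$$\|TW(a,\omega)-W(\gamma a,\omega/\gamma)T\|\le\bar B\max_{r\in\mathcal R}|e^{i\omega r/\gamma}-1|,\tag{2}$$
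$$\|P_hW(a,\omega)-W(a,\omega)P_h\|\le4|a/h|_{\mathbb Z}^{1/2}+2|\omega|h,\tag{3}$$
$$\iint|\langle W(a,\omega)f,f\rangle|^2\,da\,d\omega\le2\pi\|f\|^4.\tag{4}$$

*Proof.* Substitution gives
$$TW(a,\omega)f=W(\gamma a,\omega/\gamma)\sum_re^{-i\omega r/\gamma}B_rf\big((\cdot-r)/\gamma\big),$$
which implies (2).

For (3), the function $e^{i\omega z}$ is within $|\omega|h$ of a function that is constant on cells. Multiplication by the latter commutes with $P_h$, so $\|P_hM_\omega-M_\omega P_h\|\le2|\omega|h$. Translations by $h\mathbb Z$ also commute with $P_h$, so we may assume $|a|=th$ with $t=|a/h|_{\mathbb Z}$. For a step function $f$ with values $f_j$,
$$\|U_af-f\|^2=th\sum_j|f_j-f_{j-1}|^2\le4t\|f\|^2 .$$
Thus $X=U_aP_h$ satisfies $\|X-P_h\|\le2\sqrt t$, and $\|U_aP_hU_a^*-P_h\|=\|XX^*-P_hP_h^*\|\le4\sqrt t$.

Inequality (4) is a form of Moyal's identity (Gröchenig, 2001). By Plancherel's theorem in $\omega$, its left side equals $2\pi\iint|\langle f(z-a),f(z)\rangle_{\mathbb C^p}|^2\,dz\,da$. The Cauchy–Schwarz inequality finishes the proof. ∎

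**Lemma 3.** *Let $\lambda\ne0$ and $|\zeta|=1$. If $\sigma_h(\lambda)\to0$ along a sequence $h\to0$, then $\sigma_h(\zeta\lambda)\to0$ along the same sequence.*

*Proof.* Take unit vectors $f=f^{(h)}\in\mathcal V_h$ with $\|T_hf-\lambda f\|\to0$. Replacing $f$ by $T_hf/\|T_hf\|$, we may assume that $f$ is supported in $|z|\le1-3\mu$. We will build nearly orthogonal copies of $f$, each of which $T_h$ maps approximately to $\lambda$ times the next.

Fix $n\ge1$ and $\epsilon\in(0,1)$. Let $\mathcal G_h$ be the set of pairs $(a,\omega)$ such that
$$|a|\le\mu,\qquad|\omega|\le\epsilon\gamma^n/h,\qquad|\gamma^ja/h|_{\mathbb Z}\le\epsilon,\qquad|\gamma^{-j}\omega r/2\pi|_{\mathbb Z}\le\epsilon$$
for all $0\le j\le n$ and $r\in\mathcal R$. Applying Lemma 1 to each coordinate shows that $\mathcal G_h$ has area at least $c_{n,\epsilon}/h$, where $c_{n,\epsilon}>0$ does not depend on $h$.

Put $W_j=W(\gamma^ja,\gamma^{-j}\omega)$. Up to a scalar of modulus one,
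$$W_l^*W_j=W\big((\gamma^j-\gamma^l)a,\ (\gamma^{-j}-\gamma^{-l})\omega\big).$$
By (4) and a linear change of variables, the integral of $\sum_{j\ne l}|\langle W_jf,W_lf\rangle|^2$ over the whole $(a,\omega)$-plane is at most a constant $C_n$. We can therefore choose $(a,\omega)\in\mathcal G_h$ at which this sum is at most $C_nh/c_{n,\epsilon}$. With this choice, the Gram matrix of $W_0f,\dots,W_nf$ tends to the identity.

Let $f_j=P_hW_jf$. It is supported in $|z|\le1-\mu$, so it lies in $\mathcal V_h$. Below, $O(\cdot)$ hides constants independent of $n,\epsilon,h$, and $o(1)$ refers to $h\to0$. By (3), $f_j=W_jf+O(\sqrt\epsilon)$. By (2) and (3), for $j<n$,
$$T_hf_j=P_hTW_jf+O(\sqrt\epsilon)=W_{j+1}P_hTf+O(\sqrt\epsilon)=\lambda f_{j+1}+O(\sqrt\epsilon)+o(1).$$

Set $g=\sum_{j=0}^{n-1}\zeta^{-j}f_j$. Then $\|g\|=\sqrt n+O(n\sqrt\epsilon)+o(1)$, and the sum telescopes:
$$(T_h-\zeta\lambda)g=\zeta\lambda(\zeta^{-n}f_n-f_0)+O(n\sqrt\epsilon)+o(1).$$
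Letting $h\to0$ and then $\epsilon\to0$ gives $\limsup\sigma_h(\zeta\lambda)\le2|\lambda|/\sqrt n$. Since $n$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 1.* Let $q>\rho_*$. For some $n$ we have $\|T_h^n\|\le q^n$ for all small $h$. Since $\|T_h\|\le\bar B$, it follows that
$$\|T_h^j\|\le Cq^j\qquad\text{for all }j\ge0\text{ and all small }h.\tag{5}$$
The Neumann series then shows that $\Sigma$ contains no point of modulus greater than $\rho_*$. Also $0\in\Sigma$, because $T_h$ has zero rows. By Lemma 3, it remains to prove that $t>0$ and $t\notin\Sigma$ imply $\rho_*<t$.

For such $t$, Lemma 3 shows that the circle $|\lambda|=t$ misses $\Sigma$. By compactness and the Lipschitz property, there are $c\in(0,t)$ and $h_0>0$ with
$$\sigma_h(\lambda)\ge c\qquad\text{for }|\lambda|=t,\ 0<h\le h_0.\tag{6}$$
Let $k(h)$ count the eigenvalues of $T_h$ outside this circle, with algebraic multiplicity.

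*Step 1: $k(h)$ is constant on $(0,h_0]$.* For $1/(N+1)<h\le1/N$, the matrix of $T_h$ has the blocks
$$\sum_rB_r\,\big|[i,i+1)\cap\big(r/h+\gamma[j,j+1)\big)\big|,\qquad -N\le i,j<N,$$
where $|\cdot|$ denotes length. These are continuous in $h$. At $h=1/(N+1)$ two cells are added. Their rows vanish, so they contribute only zero eigenvalues. By (6), no eigenvalue meets the circle. Hence $k(h)$ is locally constant, and so equals a constant $k$.

*Step 2: $k=0$.* Suppose $k\ge1$. Choose a sequence $h\to0$ along which the outer eigenvalues $\lambda_i(h)$ converge to limits $\lambda_1,\dots,\lambda_k$. The function
$$\lambda\mapsto\prod_{i=1}^k\Big(1-\frac{\lambda_i(h)}\lambda\Big)\,(\lambda I-T_h)^{-1}$$
extends holomorphically to $|\lambda|\ge t$ and vanishes at infinity. By (6) and the maximum principle, its norm there is at most $(1+\bar B/t)^k/c$. Along our sequence, $\sigma_h(\lambda)$ therefore stays away from zero whenever $|\lambda|\ge t$ and $\lambda\notin\{\lambda_1,\dots,\lambda_k\}$.

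However, $\sigma_h(\lambda_1)\le|\lambda_1-\lambda_1(h)|\to0$. By Lemma 3, $\sigma_h\to0$ at every point of the circle of radius $|\lambda_1|\ge t$. This is a contradiction.

*Step 3: conclusion.* By (6), $\sigma_h(\lambda)\ge c/2$ for $t-c/2\le|\lambda|\le t$. Together with Step 2, this puts all eigenvalues strictly inside the circle of radius $t-c/2$. Cauchy's formula on that circle gives
$$\|T_h^n\|\le(2/c)(t-c/2)^{n+1}\qquad\text{for all }n\text{ and }h\le h_0 .$$
Hence $\rho_*\le t-c/2$. ∎

## B Proof of Theorem 2

Condition 1 implies condition 2 by (5). If $\|T_h^j\|\le Cq^j$ with $q<1$, then
$$\|e^{-tA_h}\|\le e^{-t}\sum_j\frac{t^j}{j!}\,Cq^j=Ce^{-(1-q)t}.$$
So condition 2 implies condition 3. Together with (5), this also proves the claim about the rate of (TD). Conditions 3 and 4 each imply condition 5, with $K_h=I$ and $K_h=A_h^*$.

Assume condition 5. Then $(K_hA_h)^{-1}=\int_0^\infty e^{-tK_hA_h}dt$ is bounded uniformly for small $h$, and so is $A_h^{-1}=(K_hA_h)^{-1}K_h$. This gives condition 4, because $\|e^{-tA_h^*A_h}\|=e^{-t\sigma_h(1)^2}$. It also gives $1\notin\Sigma$, which is condition 1 by Theorem 1.

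Finally, $\rho_*\in\Sigma$ and $\sigma_h(1)\le\sigma_h(\rho_*)+1-\rho_*$. Thus $\liminf_{h\to0}\sigma_h(1)^2\le(1-\rho_*)^2$. ∎

## C Proof of Theorem 3

From now on, $T$ acts on $L^2[-1,1]$, and $\Pi_h$ is the orthogonal projection of this space onto $\mathcal V_h$. Note that $\Pi_h\to I$ strongly. The adjoint of $T$ is
$$(Su)(z)=\gamma\sum_rB_r^T\,u(r+\gamma z),$$
and $T_h^*=\Pi_hS|_{\mathcal V_h}$. Let $D=d/dz$, and let $H^K$ be the Sobolev space on $[-1,1]$. We have $DS=\gamma SD$ on $H^1$, and $TD=\gamma DT$ on $C_c^\infty(-1,1)$.

If $\rho=1$, then $T$ has an approximate eigenvalue $\lambda$ of modulus one. Strong convergence gives $\sigma_h(\lambda)\to0$, and Lemma 3 gives $\sigma_h(1)\to0$.

Now let $\rho>1$. For each $N\ge1$ we will construct $u\in H^1$ with
$$\|(I-S)u\|\le2,\qquad\|u\|\ge\rho^N/3,\tag{7}$$
and, in the rational case, with $\|u\|_{H^1}\le C_1^N$ for a constant $C_1>1$.

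This is enough. Poincaré's inequality on the cells, and the bound $\|u\|_\infty\le C\|u\|_{H^1}$ on the two leftover end intervals, give
$$\|u-\Pi_hu\|\le C\sqrt h\,\|u\|_{H^1}.$$
Since $A_h^*\Pi_hu=\Pi_h(I-S)u+\Pi_hS(u-\Pi_hu)$, we obtain
$$\sigma_h(1)\big(\rho^N/3-C\sqrt h\|u\|_{H^1}\big)\le2+C\sqrt h\|u\|_{H^1}.$$
Letting $h\to0$ and then $N\to\infty$ proves the first claim. In the rational case, take the largest $N$ with $C_1^N\le h^{-1/2}$. This proves the second claim, with $c=\log\rho/(2\log C_1)$.

*Step 1: solving in a Sobolev space.* Fix $K$ with $q:=\gamma^K\|T\|\le1/100$. Note that $\|T\|>1$. The space $\mathcal P$ of vector polynomials of degree less than $K$ is invariant under $S$. If $S$ fixes a unit vector of $\mathcal P$, we take $u$ to be $\rho^N$ times that vector, and we are done.

Otherwise $I-S$ is invertible on $\mathcal P$. The map $D^K$ identifies $H^K/\mathcal P$ with $L^2$, and there $I-S$ acts as the invertible operator $I-\gamma^KS$. So $I-S$ has a bounded inverse on $H^K$.

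*Step 2: two oscillating functions.* Choose $n\in\{0,\dots,N\}$ maximizing $\Lambda=\|T^n\|$. Then $\Lambda\ge\rho^N$. Choose unit vectors $g_0,v_0\in C_c^\infty(-1,1)$ with $|\langle T^ng_0,v_0\rangle|\ge0.9\Lambda$. For $\omega>0$ and $\nu=\gamma^{-n}\omega$, put
$$\tilde g=(i\omega)^{-K}M_\omega g_0,\quad g=D^K\tilde g,\qquad\tilde v=(i\nu)^{-K}M_\nu v_0,\quad v=D^K\tilde v .$$
By Leibniz's rule, for large $\omega$,
$$\|g-M_\omega g_0\|\le0.1,\quad\|v-M_\nu v_0\|\le0.1,\quad\|D^Kg\|\le2\omega^K,\quad\|D^Kv\|\le2\nu^K.\tag{8}$$
By Lemma 1 and $n$ applications of (2), there are arbitrarily large $\omega$ with
$$\|T^nM_\omega-M_\nu T^n\|\le0.1.\tag{9}$$
Fix $\omega$ satisfying (8) and (9). Then $|\langle T^ng,v\rangle|\ge(0.9-0.1-0.21)\Lambda\ge\Lambda/2$.

*Step 3: the $n$-th term dominates.* For $j>n$ we have $\|T^j\|\le\Lambda\|T\|^{j-n}$, and integration by parts gives
$$|\langle T^jg,v\rangle|=\gamma^{jK}|\langle T^j\tilde g,D^Kv\rangle|\le2\gamma^{(j-n)K}\|T^j\|\le2\Lambda q^{j-n}.$$
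For $j<n$ we have $\|T^j\|\le\Lambda$, and
$$|\langle T^jg,v\rangle|=\gamma^{-jK}|\langle T^jD^Kg,\tilde v\rangle|\le2\gamma^{(n-j)K}\Lambda\le2\Lambda q^{n-j}.$$

Let $u\in H^K$ solve $(I-S)u=v$. For every $l$,
$$\langle g,u\rangle=\sum_{j<l}\langle T^jg,v\rangle+\langle T^lg,u\rangle .$$
The last term has modulus at most $q^l\|\tilde g\|\|D^Ku\|$, which tends to zero. Hence $|\langle g,u\rangle|\ge(1/2-4/99)\Lambda$. Since $\|g\|,\|v\|\le1.1$, this proves (7).

*Step 4: rational data.* Let $\gamma=a/b$ and $Q\mathcal R\subset\mathbb Z$, with positive integers $a,b,Q$. Then $T^nf$ is a sum of constant matrices times functions $f((z-y)/\gamma^n)$, with $y\in(Qb^n)^{-1}\mathbb Z$. Each map $z\mapsto y+\gamma^nz$ sends the cells of length $1/(Qa^n)$ onto cells of length $1/(Qb^n)$. After each cell is rescaled to $[0,1]$, $T^n$ is therefore the tensor product of a finite matrix with the identity of $L^2[0,1]$.

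Fix a nonzero $\chi\in C_c^\infty(0,1)$. By the tensor structure, the norm of $T^n$ is attained at a unit vector of the form
$$g_0(z)=\sum_jc_j\,\chi(Qa^nz-j),\qquad c_j\in\mathbb C^p .$$
The function $v_0=T^ng_0/\Lambda$ has the same form with $b$ in place of $a$. For $k\le2K$, the $k$-th derivatives of both have norm at most $C(Qb^n)^k$.

Take $\omega=2\pi LQ(ab)^n$, where $L$ is a large integer independent of $n$. Then (8) holds. Also $\gamma^{-j}\omega r\in2\pi\mathbb Z$ for all $j\le n$ and $r\in\mathcal R$, so the left side of (9) vanishes. Finally, $\nu=2\pi LQb^{2n}$, and
$$\|u\|_{H^K}\le C\|v\|_{H^K}\le C'\nu^K\le C_1^N .$$
∎

## D Proof of Theorem 4

With smoothed rewards, $T$ is replaced by
$$\tilde Tf=\mathbb E\big[\phi\phi'^Tf\big((\cdot-r-\xi)/\gamma\big)\big],$$
which is $T$ followed by convolution with the density of $\xi$. On a bounded interval this convolution is compact, since approximating the density in $L^1$ by bounded functions approximates it in norm by Hilbert–Schmidt operators. So $\tilde T$ is compact, and $\Pi_h\tilde T\Pi_h\to\tilde T$ in norm.

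We claim that
$$\operatorname{spec}(\tilde T)=\{0\}\cup\bigcup_{k\ge1}\operatorname{spec}(\gamma^kB).\tag{10}$$
The argument by moments is standard for refinement equations; compare Daubechies and Lagarias (1991). On polynomials of degree less than $k$, the adjoint $\tilde T^*$ is block triangular with diagonal blocks $\gamma B^T,\dots,\gamma^kB^T$. Since $B$ is real, this gives one inclusion. Conversely, a nonzero spectral value $\lambda$ has an eigenfunction $f$. Polynomials are dense, so there is a least $k\ge0$ with $y=\int z^kf(z)\,dz\ne0$. The $k$-th moment of the equation $\tilde Tf=\lambda f$ reads $\gamma^{k+1}By=\lambda y$. This proves (10).

By norm convergence:

- (FI) is uniformly stable exactly when $\|\tilde T^n\|<1$ for some $n$, that is, when $\operatorname{spr}(\tilde T)<1$.
- (TD) is uniformly stable exactly when $\|e^{-t(I-\tilde T)}\|<1$ for some $t>0$, that is, when $\operatorname{spec}(\tilde T)\subset\{\operatorname{Re}\lambda<1\}$.
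- (GTD) is uniformly stable exactly when $I-\tilde T$ is invertible.

By (10), these are the stated conditions. The claim about the mean follows by integrating the fixed point equation and using $\mathbb E\xi=0$. ∎

## E Proof of Proposition 1

On constant functions, $S$ acts as $\gamma B^T$, so $\rho\ge\gamma\operatorname{spr}(B)$. Since $T_h^n\Pi_h\to T^n$ strongly, $\liminf_h\|T_h^n\|\ge\|T^n\|$, and so $\rho_*\ge\rho$.

Bessel's inequality gives $|Tf(z)|^2\le\mathbb E|\phi'^Tf((z-r)/\gamma)|^2$. Integrating in $z$, we get
$$\|T_h\|^2\le\|T\|^2\le\gamma\|\mathbb E[\phi'\phi'^T]\| .$$

If the reward is constant, $T$ is the tensor product of $\sqrt\gamma B$ with an isometry, and $T_h$ is the tensor product of $\sqrt\gamma B$ with a contraction. Hence $\|T_h^n\|\le\|T^n\|=\gamma^{n/2}\|B^n\|$. ∎

## F Proof of Proposition 2

In the example, $Tf(z)=\kappa f(2z)$ and $Su(z)=\frac\kappa2u(z/2)$. Put $a=\kappa/\sqrt2>1$, so that $a^{-N}=h^\tau$. For $j\ge0$, let $e_j^\pm$ be the indicator of $\pm[2^{-j-1},2^{-j}]$, normalized in $L^2$. Then
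$$Te_j^\pm=ae_{j+1}^\pm,\qquad Se_{j+1}^\pm=ae_j^\pm,\qquad Se_0^\pm=0 .$$
The right-hand side of the projected equation does not depend on $h$:
$$b=F_0(2\,\cdot)-F_0=\frac1{3\sqrt2}\,e_0^+-\frac13\,e_1^-,\qquad\int b=0 .$$

*The residual without atoms.* On the closed span of the $e_j^\pm$, the operator $I-T$ is bounded below by $a-1$, so its range is closed. The orthogonal complement of this range is spanned by $u^\pm=\sum_ja^{-j}e_j^\pm$, which satisfy $Su^\pm=u^\pm$. Thus
$$b=(I-T)\theta^\dagger+R$$
for some $\theta^\dagger\in L^2$, where $R$ is the projection of $b$ onto the span of $u^+$ and $u^-$. Direct computation gives
$$\|u^\pm\|^2=\frac{\kappa^2}{\kappa^2-2},\quad\int u^\pm=\frac{\kappa}{\sqrt2(\kappa-1)},\quad\langle b,u^+\rangle=\frac1{3\sqrt2},\quad\langle b,u^-\rangle=-\frac{\sqrt2}{3\kappa}.$$
Therefore
$$\int R=\frac{(\kappa-2)(\kappa^2-2)}{6\kappa^2(\kappa-1)}.\tag{11}$$

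*The residual on the grid.* Here $S$ preserves $\mathcal V_h$, so $\Pi_hT=T_h\Pi_h$ and $b=A_h\Pi_h\theta^\dagger+\Pi_hR$. The function $R$ is constant on each cell outside $[-h,h]$. Hence $\|R-\Pi_hR\|\le Ch^\tau$, and
$$\|A_h^*\Pi_hR\|=\|(I-S)(\Pi_hR-R)\|\le Ch^\tau .$$

The residual of (GTD) is $R_t=b-A_h\theta_t=e^{-tA_hA_h^*}b$. For $x\ge0$ we have $xe^{-tx^2}\le t^{-1/2}$ and $1-e^{-tx^2}\le t^{1/2}x$. Applying these bounds to the singular values of $A_h$ gives
$$\|R_t-R\|\le t^{-1/2}\|\theta^\dagger\|+t^{1/2}\|A_h^*\Pi_hR\|+\|\Pi_hR-R\|\le C\big(t^{-1/2}+t^{1/2}h^\tau\big).$$
Since $V_\theta(x)=-\int\theta$ and $\int b=0$, we have $\int R_t=(1-\kappa/2)V_{\theta_t}(x)$. Together with (11), this proves the first claim.

*The limit.* The operator $T_h^N$ maps into the span of the two cells adjacent to zero, where $T_h$ acts as multiplication by $\kappa/2\ne1$. So $A_h$ is invertible, and $\theta_t\to\theta_h^*=A_h^{-1}b$. Then $R_t\to0$, which gives $V_{\theta_h^*}(x)=0$. Finally,
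$$\|R\|^2=\langle b,\Pi_hR\rangle=\langle\theta_h^*,A_h^*\Pi_hR\rangle\le Ch^\tau\|\theta_h^*\|,$$
and $R\ne0$. ∎
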